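\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{sigmodel}{Signal Model}
\newcommand{\eps}{\epsilon}
\newcommand{\add}{\mathrm{add}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\modcs}{\mathrm{modcs}}
\newcommand{\CSres}{\mathrm{CSres}}
\newcommand{\LS}{\mathrm{LS}}

\title{A Simpler Proof of the Stability of Modified-CS and LS-CS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short, self-contained proof of Vaswani's stability theorems for three recursive sparse reconstruction algorithms: modified-CS, modified-CS with add-LS-del, and LS-CS. These theorems bound the support errors and the reconstruction error uniformly over time. Their hard part is an error bound for $\ell_1$ minimization. Earlier proofs obtain it by decomposing the error into many sparse vectors, either sorted blocks or the terms of a convex combination. We show that no such decomposition is needed. It suffices to threshold the error once and take its inner product with one test vector. The resulting lemma serves all three algorithms, and each theorem follows from it by a brief induction. No hypothesis is strengthened and no conclusion is weakened. For modified-CS, the argument also removes one hypothesis, halves the error bound, and works for restricted isometry constants up to $1/\sqrt2$.
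\end{abstract}

\section{Introduction}
Compressive sensing (CS) recovers a sparse vector from a few noisy linear measurements by $\ell_1$ minimization \cite{decodinglp,candes}. For a time sequence of sparse vectors whose support changes slowly, one can save measurements by reusing the previous support estimate. Modified-CS \cite{modcs} does this by leaving that set out of the $\ell_1$ penalty. LS-CS \cite{lscs} fits least squares (LS) on that set and applies CS to the residual.

Since the support estimate is fed back, its errors could accumulate. Vaswani \cite{vaswani} gave conditions under which they do not, even if the support changes at every time. This property is called ``stability". It is proved in \cite[Theorems 1--3]{vaswani} for modified-CS, for its refinement modified-CS with add-LS-del, and for LS-CS. Here we give a simpler proof of all three theorems. It starts from the definitions and uses no outside result beyond elementary linear algebra.

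\subsection{Related Work}
The proofs in \cite{vaswani} combine an induction over time with an error bound at a fixed time. For modified-CS, that bound adapts the argument of Cand\`es \cite{candes}, following Jacques \cite{jacques}. The error is sorted and cut into blocks, each block is compared with its predecessor, and the cross terms between the head and all later blocks are summed. This is also the textbook method \cite[Ch.~6]{book}. Zhan and Vaswani \cite{zhan} later treated more general signal models by the same method; see also the review \cite{review}. For the support error bounds considered here, they need a restricted isometry constant of order $S_0+5S_a$, against $S_0+3S_a$ in \cite{vaswani}.

A second method is due to Cai and Zhang \cite{caizhang}. They threshold the error, write its small part as a convex combination of sparse vectors, and substitute these into a quadratic identity with tuned parameters. This yields the sharp condition $\delta_{2k}<1/\sqrt2$. A related decomposition appears in \cite{xuxu}. Chen and Li \cite{chenli} extended the method to partial support knowledge.

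We borrow from both lines of work. The threshold in our proof, and the noise constant that we reach, are those of \cite{caizhang}. Our inequality (\ref{knapsack}), the greedy bound for the fractional knapsack problem, is the dual counterpart of their polytope lemma. Pairing the error with its own head is from \cite{candes}. Controlling the largest entries of $A'Au$ for a sparse $u$ goes back to \cite{decodinglp}, and is standard for greedy algorithms \cite{cosamp,book}. The induction hypothesis is the one in \cite{vaswani}, and the LS bound that we reprove is from \cite{lscs}. What we have not seen before is the combination of these ideas in Appendix \ref{proof_main}, which never decomposes the tail of the error.

\subsection{Paper Organization}
Sec.~\ref{notation} sets up the problem and summarizes the results, and Sec.~\ref{model} describes the signal model. Secs.~\ref{sec_modcs}, \ref{sec_ald} and \ref{sec_lscs} treat the three algorithms in turn. Sec.~\ref{conclusions} concludes. The proofs of the theorems and of the key lemma are in the Appendix.

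\section{Notation, Problem Definition and Overview of Results}
\label{notation}

\subsection{Notation and Problem Definition}
We write $\|v\|$ for the $\ell_2$ norm and $A'$ for the transpose of $A$. For a set $W\subseteq\{1,\dots,m\}$ with complement $W^c$, the vector $v_W\in\mathbb{R}^m$ equals $v$ on $W$ and is zero elsewhere. The matrix $A_W$ consists of the columns of $A$ indexed by $W$.

The signal $x_t\in\mathbb{R}^m$ has support $N_t$. For $t>0$ it is observed through
\begin{equation}
y_t=Ax_t+w_t,\qquad \|w_t\|\le\eps. \label{obs}
\end{equation}
We take $\eps>0$; Remark \ref{noiseless} deals with $\eps=0$. The LS estimate on $W$, denoted $\LS(W)$, minimizes $\|y_t-A\beta\|$ over the vectors $\beta$ supported in $W$.

The restricted isometry constant (RIC) $\delta_s$ and the restricted orthogonality constant $\theta_{s,s'}$ \cite{decodinglp} are the least numbers for which
\[
\big|\|Au\|^2-\|u\|^2\big|\le\delta_s\|u\|^2,\qquad
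|\langle Au,Av\rangle|\le\theta_{s,s'}\|u\|\,\|v\|
\]
whenever $u$ is $s$-sparse, $v$ is $s'$-sparse, and their supports are disjoint. Both are nondecreasing in their indices. For $|W|\le s$, the symmetric matrix $I-A_W'A_W$ has its eigenvalues in $[-\delta_s,\delta_s]$. Hence
\begin{equation}
\|(u-A'Au)_W\|\le\delta_s\|u\|\quad\text{if $u$ is supported in $W$ and } |W|\le s. \label{ric}
\end{equation}

\begin{definition}[$T_t$, $\Delta_t$, $\Delta_{e,t}$]
The support estimate at time $t$ is $\hat N_t$. The predicted support is $T_t:=\hat N_{t-1}$. Its misses are $\Delta_t:=N_t\setminus T_t$ and its extras are $\Delta_{e,t}:=T_t\setminus N_t$.
\end{definition}

In \cite{vaswani}, $\hat N_0$ is computed by simple CS from a larger set of measurements, and its accuracy is a hypothesis of each theorem. We keep that hypothesis, and so describe the algorithms only for $t>0$.

\subsection{Overview of Results}
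Theorems \ref{thm1}--\ref{thm3} below contain the theorems of \cite{vaswani} with the same numbers. The hypotheses are the same, except that the condition $S_a\le S_0/6$ is dropped from the first two. The conclusions are the same, except that the error bounds for the $\ell_1$ step are smaller.

We use two estimates, one for $\ell_1$ minimization (Lemma \ref{main}) and one for LS (Lemma \ref{ls}). With them we show that $\hat N_t$ always lies between the set of large coefficients and the true support.

\section{Signal Model for Studying Stability}
\label{model}

\begin{sigmodel}[\cite{vaswani}]
Fix $r>0$ and integers $d\ge2$ and $S_a\ge1$. All magnitudes $|(x_t)_i|$ lie in $\{0,r,\dots,dr\}$.
\begin{enumerate}
\item {\em (initial time)} The vector $x_0$ has $S_0$ nonzero entries, with exactly $2S_a$ at each of the magnitudes $r,\dots,(d-1)r$.
\item {\em (change)} At each $t>0$, and for each $0\le j\le d-1$, exactly $S_a$ magnitudes rise from $jr$ to $(j+1)r$ and exactly $S_a$ fall from $(j+1)r$ to $jr$. The others do not change.\footnote{The fall from $dr$ to $(d-1)r$ is missing from the itemized model in \cite{vaswani}, but is included in Definition 3 and in the generative models there.}
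\end{enumerate}
\label{sm}
\end{sigmodel}

The number of entries at each magnitude is constant in time. So $|N_t|=S_0$, and exactly $2S_a$ entries have magnitude $r$. The rest of the support is the set of large coefficients,
\[
L_t:=\{i:|(x_t)_i|\ge2r\}.
\]
Let $\mathcal A_t$, $\mathcal I_t$ and $\mathcal R_t$ be the sets of indices whose magnitudes make the moves $0\to r$, $r\to2r$ and $r\to0$, respectively, at time $t$. Each has $S_a$ elements, and
\begin{equation}
N_{t-1}=L_{t-1}\cup\mathcal I_t\cup\mathcal R_t,\qquad
N_t=L_{t-1}\cup\mathcal I_t\cup\mathcal A_t. \label{parts}
\end{equation}

\begin{definition}[good set]
A set $W$ is {\em good at time $t$} if $L_t\subseteq W\subseteq N_t$. Equivalently, $W$ has no extras and misses only coefficients of magnitude $r$. A good set thus has at most $S_0$ elements and at most $2S_a$ misses.
\end{definition}

\section{Stability of Modified-CS}
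\label{sec_modcs}
Given an observation $y$ and a set $T$, modified-CS returns any solution of
\begin{equation}
\min_\beta\|\beta_{T^c}\|_1\quad\text{s.t.}\quad\|y-A\beta\|\le\eps. \label{prog}
\end{equation}
Its recursive form is Algorithm \ref{alg1}.

\begin{algorithm}[h]
\caption{Modified-CS}
\label{alg1}
At each $t>0$:
\begin{enumerate}
\item Let $\hat x_{t,\modcs}$ solve (\ref{prog}) with $y=y_t$ and $T=T_t$.
\item Set $\hat N_t=\{i:|(\hat x_{t,\modcs})_i|>\alpha\}$.
\end{enumerate}
\end{algorithm}

The following lemma is the key step. It does not require $x$ to be sparse, and so it will also apply to LS-CS.

\begin{lemma}[$\ell_1$ error bound]
\label{main}
Let $y=Ax+w$ with $\|w\|\le\eps$. Let $T$ and $\Delta$ be disjoint sets, let $S:=T\cup\Delta$, and let $k\ge|\Delta|$ be a positive integer. If $\delta_{|S|+k}\le\delta<1/\sqrt2$, then every solution $\hat x$ of (\ref{prog}) satisfies
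\begin{equation}
\|\hat x-x\|\le\frac{2\sqrt{2(1+\delta)}\,\eps+2\|x_{S^c}\|_1/\sqrt k}{1-\sqrt2\,\delta}. \label{bound}
\end{equation}
\end{lemma}

{\em Proof:} See Appendix \ref{proof_main}.

At $\delta=(\sqrt2-1)/2$ the denominator equals $1/\sqrt2$, so the coefficient of $\eps$ in (\ref{bound}) is $4\sqrt{1+\delta}<4.4$.

\subsection{Stability result for modified-CS}
Each induction step will begin with the first of the following facts and end with the second.

\begin{proposition}[simple facts]
\label{facts}
Let $t>0$.
\begin{enumerate}
\item If $T_t$ is good at time $t-1$, then $\Delta_{e,t}\subseteq\mathcal R_t$ and $\Delta_t\subseteq\mathcal I_t\cup\mathcal A_t$. In particular,
\begin{equation}
|T_t|\le S_0,\qquad|\Delta_{e,t}|\le S_a,\qquad|\Delta_t|\le2S_a. \label{counts}
\end{equation}
\item If $W\supseteq L_t$ and $\|(z-x_t)_W\|_\infty<\alpha\le r$, then $\{i\in W:|z_i|>\alpha\}$ is good at time $t$.
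\end{enumerate}
\end{proposition}

{\em Proof:} Fact 1 is read off from (\ref{parts}). For fact 2, we have $|z_i|<\alpha$ on $W\setminus N_t$ and $|z_i|>2r-\alpha\ge\alpha$ on $L_t$. \hfill$\blacksquare$

\begin{theorem}[Stability of modified-CS]
\label{thm1}
Run Algorithm \ref{alg1} under (\ref{obs}) and Signal Model \ref{sm}. Suppose that
\begin{enumerate}
\item {\em (threshold)} $\alpha=8.79\eps$;
\item {\em (measurements)} $\delta_{S_0+3S_a}<(\sqrt2-1)/2$;
\item {\em (increase rate)} $r\ge8.79\eps$;
\item {\em (initial time)} $\hat N_0$ is good at time $0$.
\end{enumerate}
Then
\begin{enumerate}
\item $\hat N_t$ is good at every time $t\ge0$;
\item (\ref{counts}) holds for every $t>0$;
\item $\|x_t-\hat x_{t,\modcs}\|\le4.4\eps$ for every $t>0$.
\end{enumerate}
\end{theorem}

{\em Proof:} See Appendix \ref{proof1}. The induction step applies fact 1, Lemma \ref{main} and fact 2, in that order.

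\subsection{Discussion}
The bound corresponding to claim 3 in \cite{vaswani} is $8.79\eps$. The extra hypothesis $S_a\le S_0/6$ arises there from splitting the head of the error in two and bounding the cross terms of each piece with every block. Our proof has no such step.

We kept the numerical values of \cite{vaswani} for ease of comparison. Claims 1 and 2 follow in the same way for any $\delta=\delta_{S_0+3S_a}<1/\sqrt2$, provided that
\[
\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}\,\eps<\alpha\le r.
\]
The left side is then the error bound. The constant $1/\sqrt2$ in Lemma \ref{main} cannot be increased, even for $T=\emptyset$ \cite{davies,caizhang}.

\section{Modified-CS with Add-LS-Del and its Stability}
\label{sec_ald}
Algorithm \ref{alg2} uses two thresholds. It adds indices using the modified-CS output, and deletes indices using an LS estimate. A {\em false addition} is an element of $T_{\add,t}\setminus(T_t\cup N_t)$.

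\begin{algorithm}[h]
\caption{Modified-CS with Add-LS-Del}
\label{alg2}
At each $t>0$:
\begin{enumerate}
\item Let $z=\hat x_{t,\modcs}$ solve (\ref{prog}) with $y=y_t$ and $T=T_t$.
\item Set $T_{\add,t}=T_t\cup\{i:|z_i|>\alpha_\add\}$ and $\hat x_{t,\add}=\LS(T_{\add,t})$.
\item Set $\hat N_t=\{i\in T_{\add,t}:|(\hat x_{t,\add})_i|>\alpha_\del\}$ and $\hat x_t=\LS(\hat N_t)$.
\end{enumerate}
\end{algorithm}

\subsection{Stability result for modified-CS with add-LS-del}

\begin{lemma}[LS error bound]
\label{ls}
If $|W|\le s$, $|N_t\setminus W|\le s'$ and $\delta_s<1/2$, then
\[
\|(\LS(W)-x_t)_W\|<\sqrt2\,\eps+2\theta_{s,s'}\|(x_t)_{W^c}\|.
\]
\end{lemma}

{\em Proof:} Let $e:=(\LS(W)-x_t)_W$. We may assume $e\ne0$, so that $\|e\|<\sqrt2\|Ae\|$. The LS residual $w_t+A(x_t)_{W^c}-Ae$ is orthogonal to $Ae$. Therefore
\[
\|Ae\|^2=\langle Ae,\,w_t+A(x_t)_{W^c}\rangle
\le\|Ae\|\big(\eps+\sqrt2\,\theta_{s,s'}\|(x_t)_{W^c}\|\big).
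\]
Divide by $\|Ae\|$ and use $\|e\|<\sqrt2\|Ae\|$ again. \hfill$\blacksquare$

\begin{theorem}[Stability of modified-CS with add-LS-del]
\label{thm2}
Run Algorithm \ref{alg2} under (\ref{obs}) and Signal Model \ref{sm}. Write $\theta:=\theta_{S_0+2S_a,S_a}$. Suppose that
\begin{enumerate}
\item {\em (thresholds)} $\alpha_\add$ allows at most $S_a$ false additions at each time, and $\alpha_\del=\sqrt2\,\eps+2\sqrt{S_a}\,\theta r$;
\item {\em (measurements)} $\delta_{S_0+3S_a}<(\sqrt2-1)/2$ and $\theta<1/(4\sqrt{S_a})$;
\item {\em (increase rate)} $r\ge\max(G_1,G_2)$, where
\[
G_1:=\frac{\alpha_\add+8.79\eps}{2},\qquad
G_2:=\frac{\sqrt2\,\eps}{1-2\sqrt{S_a}\,\theta};
\]
\item {\em (initial time)} $\hat N_0$ is good at time $0$.
\end{enumerate}
Then
\begin{enumerate}
\item $\hat N_t$ is good at every time $t\ge0$;
\item (\ref{counts}) holds for every $t>0$;
\item $|T_{\add,t}|\le S_0+2S_a$, $|T_{\add,t}\setminus N_t|\le2S_a$ and $|N_t\setminus T_{\add,t}|\le S_a$ for every $t>0$;
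\item $\|x_t-\hat x_t\|\le\sqrt2\,\eps+(2\theta_{S_0,2S_a}+1)\sqrt{2S_a}\,r$ for every $t>0$;
\item $\|x_t-\hat x_{t,\modcs}\|\le4.4\eps$ for every $t>0$.
\end{enumerate}
\end{theorem}

{\em Proof:} See Appendix \ref{proof2}. After the addition step only $\mathcal A_t$ can be missing, and Lemma \ref{ls} then lets us apply fact 2.

\subsection{Discussion}
The condition $r\ge G_2$ says exactly that $\alpha_\del\le r$. So the deletion step is another instance of fact 2, and needs no lemmas of its own.

The variant in \cite[Corollary 3]{vaswani} assumes that the LS error $e$ satisfies $\|e\|_\infty\le(\zeta_m/\sqrt{S_a})\|e\|$, and multiplies $\alpha_\del$ by the same factor. Its version of $r\ge G_2$ again says $\alpha_\del\le r$. Since fact 2 involves only the $\ell_\infty$ norm, our proof covers that variant too.

\section{Stability of LS-CS}
\label{sec_lscs}
LS-CS, given in Algorithm \ref{alg3}, differs from Algorithm \ref{alg2} only in how it computes $z$.

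\begin{algorithm}[h]
\caption{LS-CS}
\label{alg3}
At each $t>0$:
\begin{enumerate}
\item Let $\hat\beta_t$ solve (\ref{prog}) with $y=y_t-A\,\LS(T_t)$ and $T=\emptyset$. Set $z=\hat x_{t,\CSres}=\hat\beta_t+\LS(T_t)$.
\item Carry out steps 2 and 3 of Algorithm \ref{alg2}.
\end{enumerate}
\end{algorithm}

\subsection{Stability result for LS-CS}
The statement uses the following constants from \cite{vaswani}:
\[
C_1(s):=\frac{4\sqrt{1+\delta_s}}{1-(\sqrt2+1)\delta_s},\qquad
C_2(s):=2\,\frac{1+(\sqrt2-1)\delta_s}{1-(\sqrt2+1)\delta_s},
\]
\[
C'(j):=C_1(2j)+\sqrt2\,C_2(2j)\sqrt{S_0/j},\qquad
C''(j):=2C_2(2j)\sqrt{S_0/j}.
\]
Maxima over $j$ are taken over $1\le j\le2S_a$.

\begin{theorem}[Stability of LS-CS]
\label{thm3}
Run Algorithm \ref{alg3} under (\ref{obs}) and Signal Model \ref{sm}. Let $\theta$ and $G_2$ be as in Theorem \ref{thm2}. Suppose that
\begin{enumerate}
\item {\em (thresholds)} condition 1 of Theorem \ref{thm2} holds;
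\item {\em (measurements)} $\delta_{4S_a}<(\sqrt2-1)/2$, \ $\delta_{S_0+2S_a}<1/2$, \ $\theta<1/(4\sqrt{S_a})$ \ and \ $\max_j\theta_{S_0,j}C''(j)<1/(3\sqrt{S_a})$;
\item {\em (increase rate)} $r\ge\max(\tilde G_1,G_2)$, where
\[
\tilde G_1:=\max_j\frac{\alpha_\add+C'(j)\eps}{2-3\sqrt{S_a}\,\theta_{S_0,j}C''(j)};
\]
\item {\em (initial time)} $\hat N_0$ is good at time $0$.
\end{enumerate}
Then claims 1--4 of Theorem \ref{thm2} hold, and $\|x_t-\hat x_{t,\CSres}\|\le C'(2S_a)\eps+r$ for every $t>0$.
\end{theorem}

{\em Proof:} See Appendix \ref{proof3}. We apply Lemma \ref{main} to $x_t-\LS(T_t)$ and then reuse the proof of Theorem \ref{thm2}.

\subsection{Discussion}
The last bound implies the one stated in \cite{vaswani}, namely $\max_j[C'(j)\eps+(\theta_{S_0,j}C''(j)+1)\sqrt{2S_a}\,r]$. That paper needs a separate CS-residual error bound, for whose proof it refers to \cite{lscs}, and a separate detection lemma. Lemma \ref{main} replaces both.

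\begin{remark}
\label{noiseless}
If $\eps=0$, a strict error bound in our proofs can fail only when the error in question is zero. Thresholding an exact estimate at any level in $[0,2r)$ keeps $L_t$ and rejects all zero coefficients. So Theorem \ref{thm1} holds for $\eps=0$, and so do Theorems \ref{thm2} and \ref{thm3} when $\alpha_\add<2r$. In the remaining case, $\eps=0$ and $\alpha_\add=2r$, the addition step rejects an exactly estimated coefficient of magnitude $2r$. The detection lemmas of \cite{vaswani} exclude this case as well.
\end{remark}

\section{Conclusions}
\label{conclusions}
The stability of modified-CS, of modified-CS with add-LS-del and of LS-CS follows from one $\ell_1$ error bound, one LS error bound, and the invariant $L_t\subseteq\hat N_t\subseteq N_t$. The $\ell_1$ bound, which was the long part of the earlier proofs, reduces to estimating a single inner product. The shorter argument also gives better constants and needs fewer hypotheses.

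\appendices

\section{Proof of Theorem \ref{thm1}}
\label{proof1}
We use induction on $t$, with condition 4 as the base case. Let $T_t=\hat N_{t-1}$ be good at time $t-1$. Fact 1 of Proposition \ref{facts} gives (\ref{counts}). Apply Lemma \ref{main} to $x_t$ with $T=T_t$, $\Delta=\Delta_t$, $k=2S_a$ and $\delta=(\sqrt2-1)/2$. Here $S=N_t\cup\Delta_{e,t}$, so $|S|+k\le S_0+3S_a$ and $(x_t)_{S^c}=0$. We obtain
\begin{equation}
\|x_t-\hat x_{t,\modcs}\|\le4.4\eps. \label{err}
\end{equation}
Since $4.4\eps<\alpha\le r$, fact 2 with $W=\{1,\dots,m\}$ shows that $\hat N_t$ is good at time $t$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm2}}
\label{proof2}
Again let $T_t$ be good at time $t-1$. As in Appendix \ref{proof1}, we get (\ref{counts}) and (\ref{err}), which are claims 2 and 5. Since $r\ge G_1$,
\begin{equation}
\|x_t-z\|<2r-\alpha_\add. \label{detect}
\end{equation}
From here on we use only (\ref{detect}), condition 1, $\delta_{S_0+2S_a}<1/2$ and $\alpha_\del\le r$. The last of these is $r\ge G_2$ rearranged; the denominator of $G_2$ is positive by condition 2.

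Let $W:=T_{\add,t}$. It contains $T_t\supseteq L_{t-1}$, and by (\ref{detect}) it contains $L_t\supseteq\mathcal I_t$. So (\ref{parts}) gives $N_t\setminus W\subseteq\mathcal A_t$. The set $W\setminus N_t$ consists of $\Delta_{e,t}$ and the false additions, and so has at most $2S_a$ elements. This proves claim 3. Since $\|(x_t)_{\mathcal A_t}\|=\sqrt{S_a}\,r$, Lemma \ref{ls} gives
\[
\|(\hat x_{t,\add}-x_t)_W\|<\sqrt2\,\eps+2\theta\sqrt{S_a}\,r=\alpha_\del\le r.
\]
By fact 2, $\hat N_t$ is good at time $t$, which closes the induction.

Finally, $\hat N_t$ has at most $S_0$ elements and at most $2S_a$ misses, and the missed part of $x_t$ has norm at most $\sqrt{2S_a}\,r$. Adding this norm to the bound of Lemma \ref{ls} for the set $\hat N_t$ gives claim 4. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm3}}
\label{proof3}
Let $T_t$ be good at time $t-1$, and put $k:=2S_a$. Fact 1 gives (\ref{counts}) and $\|(x_t)_{\Delta_t}\|^2\le S_a(2r)^2+S_ar^2=5S_ar^2$. The vector $g:=x_t-\LS(T_t)$ is supported in $T_t\cup\Delta_t$. By Lemma \ref{ls},
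\[
\|g_{\Delta_t^c}\|_1\le\sqrt{S_0}\,\|g_{T_t}\|
\le\sqrt{S_0}\,\big(\sqrt2\,\eps+2\theta_{S_0,k}\sqrt{5S_a}\,r\big).
\]
The input to (\ref{prog}) is $Ag+w_t$, and $z-x_t=\hat\beta_t-g$. Apply Lemma \ref{main} to $g$ with $T=\emptyset$, $\Delta=\Delta_t$ and $\delta=\delta_{2k}$. Comparing the numerators and the denominator in (\ref{bound}) with those of $C_1(2k)$ and $C_2(2k)$, we get
\[
\|x_t-z\|<C_1(2k)\eps+C_2(2k)\frac{\|g_{\Delta_t^c}\|_1}{\sqrt k}
\le C'(k)\eps+3\sqrt{S_a}\,\theta_{S_0,k}C''(k)\,r,
\]
where we used $\sqrt5<3$. By condition 2, the right side is at most $C'(k)\eps+r$, which is the claimed error bound. By $r\ge\tilde G_1$, taken at $j=k$, it is also at most $2r-\alpha_\add$. So (\ref{detect}) holds, and the rest of Appendix \ref{proof2} applies unchanged. \hfill$\blacksquare$

\section{Proof of Lemma \ref{main}}
\label{proof_main}
Let $h:=\hat x-x$, $\tau:=\|h_{S^c}\|_1/k$ and $b:=2\|x_{S^c}\|_1/\sqrt k$. Both $x$ and $\hat x$ are feasible, so $\|Ah\|\le2\eps$ and
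\[
\|x_\Delta\|_1+\|x_{S^c}\|_1\ge\|\hat x_{T^c}\|_1
\ge\|x_\Delta\|_1-\|h_\Delta\|_1+k\tau-\|x_{S^c}\|_1.
\]
As $|\Delta|\le k$, this gives $\sqrt k\,\tau\le\|h_\Delta\|+b$.

{\em The threshold.} Put
\[
U:=S\cup\{i:|h_i|>\tau\},\qquad u:=h_U,\qquad \ell:=k-|U\setminus S|.
\]
Since $\|h_{S^c}\|_1=k\tau$, we have $\ell\ge0$. Outside $U$, the numbers $|h_i|$ are at most $\tau$ and sum to at most $\ell\tau$. Together with $\sqrt k\,\tau\le\|u\|+b$, this gives
\begin{equation}
\|h\|\le P:=\sqrt{\|u\|^2+k\tau^2}\le\sqrt2\,\|u\|+b. \label{P}
\end{equation}

{\em The test vector.} Let $v:=u-A'Au$. Let $J$ index the $\ell$ largest values of $|v_i|$ outside $U$, or all of them if there are fewer than $\ell$. Let $\mu$ be the next largest value, or $0$ if none is left. Then
\begin{equation}
\sum_{i\notin U}|v_i|\,|h_i|\le\tau\sum_{i\in J}(|v_i|-\mu)+\mu\,\ell\tau=\tau\|v_J\|_1. \label{knapsack}
\end{equation}
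Note that $|J|\le k$ and $|U\cup J|\le|S|+k$. Using (\ref{knapsack}), Cauchy--Schwarz and (\ref{ric}), we get
\[
\|u\|^2-\langle Au,Ah\rangle=\langle v,h\rangle
\le\|v_U\|\,\|u\|+\|v_J\|\sqrt k\,\tau
\le\|v_{U\cup J}\|\,P\le\delta\|u\|P.
\]
Also $\langle Au,Ah\rangle\le2\eps\sqrt{1+\delta}\,\|u\|$. Hence $\|u\|\le2\eps\sqrt{1+\delta}+\delta P$, trivially so if $u=0$. Substituting this into (\ref{P}) gives
\[
(1-\sqrt2\,\delta)P\le2\sqrt{2(1+\delta)}\,\eps+b.
\]
Since $\|h\|\le P$, this proves (\ref{bound}). \hfill$\blacksquare$

\end{document}
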